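# On the Closure of a Single-Letter Inner Region under Outer Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Muramatsu's single-letter inner region for discrete memoryless single-hop networks, where each message is known to one encoder or to all encoders and auxiliary messages of every type are allowed. It is shown that the region is closed under every conversion of rate vectors that is valid for all capacity regions. In particular, no outer network code enlarges it. These conversions are generated by time sharing and one cone, obtained by evaluating the region, with negative rates admitted, on a channel that outputs nothing. The region is the capacity region of every combination network. Up to an arbitrarily small rate loss, each auxiliary variable can be taken to consist of a letter of bounded size and a variable independent of the channel. For broadcast channels with arbitrarily many receivers, approximating the region is algorithmically equivalent to approximating the entropy cones.

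## I. Introduction

Many inner regions for multi-terminal channels are obtained in two stages. An outer code rearranges the messages, and a random code transmits the result. The simplest outer code is rate splitting [3], [4]. Grokop and Tse [5] found that, from three receivers on, there are further outer codes which mix messages by network coding. Saeedi Bidokhti, Prabhakaran, and Diggavi [8] used linear pre-encoding and block Markov coding to improve on superposition coding over combination networks.

In the opposite direction, Muramatsu [1] reached the Han-Kobayashi region without rate splitting. His codes use independent random hash functions and constrained-random-number generators. His proof attaches to the auxiliary variables a variable $Q$ that is independent of the channel [1, Section VIII].

We ask which other outer codes can be removed in this way. One might expect few, because network codes can require carefully designed and even nonlinear structure [11]. The answer is that all of them can be removed. The results below assume finite alphabets, average error probability, no feedback, and the message access structure of [1].

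- The single-letter region and the capacity region obey exactly the same channel-independent implications among rate vectors, and we characterize these implications. See Theorem 1 in Section V.
- The single-letter region is the capacity region of every combination network, for any number of receivers and any message set. Noisy links and several encoders are allowed. See Theorem 2 in Section V.
- Up to a rate loss $\varepsilon$, alphabets larger than $(2/\varepsilon)^{O(1/\varepsilon)}$ are needed only for variables independent of the channel. For one encoder and arbitrarily many decoders, the region can be approximated by an algorithm if and only if the entropy cones can. See Theorems 3 and 4 in Section VI.

## II. Definitions and Notations

Random variables take finitely many values, and logarithms have base 2. We write $Z_A\equiv\{Z_s\}_{s\in A}$ and, for a vector $r$, $r(A)\equiv\sum_{s\in A}r_s$. The all-one vector is $\mathbf 1$, the unit vectors are $e_s$, and $[\cdot]^+$ is the coordinatewise positive part. Distances are taken in the maximum norm.

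Fix finite sets $\mathcal I$ of encoders and $\mathcal J$ of decoders. A *channel* is a stationary memoryless channel $W=W_{Y_{\mathcal J}|X_{\mathcal I}}$ with finite alphabets. Let $\mathcal I_0\equiv\{0\}\cup\mathcal I$ if $|\mathcal I|\ge2$, and $\mathcal I_0\equiv\{0\}$ if $|\mathcal I|=1$.

A *type* is a pair $s=(i,J)$ with $i\in\mathcal I_0$ and $\emptyset\ne J\subset\mathcal J$. Message $M_s$ is required by the decoders in $J$. It is known to all encoders if $i=0$, and only to Encoder $i$ otherwise. We use the following notation.

- $\mathcal S$ is the set of all types, and $N\equiv|\mathcal S|$.
- $\mathcal S_i$ is the set of types with first entry $i$. Thus $\mathcal S=\mathcal S_0$ when there is one encoder.
- $\mathcal D_j$ is the set of types required by Decoder $j$.
- $\top\equiv(0,\mathcal J)$.

The messages are independent and uniform. The capacity region $\mathcal C(W)\subset\mathbb R_+^{\mathcal S}$ is defined by vanishing average error probability. It is closed and convex, and deterministic encoders suffice. A smaller message set corresponds to setting some rates to zero.

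## III. Muramatsu Region

A distribution $\mu$ of $(Z_{\mathcal S},X_{\mathcal I})$ is *admissible* if the groups $(Z_{\mathcal S_i},X_i)$, $i\in\mathcal I$, are conditionally independent given $Z_{\mathcal S_0}$. Equivalently, $\mu$ is a product over $i\in\mathcal I$ of functions of $(z_{\mathcal S_0},z_{\mathcal S_i},x_i)$.

Given $W$, let $\mathcal P(\mu)$ be the set of $R\in\mathbb R^{\mathcal S}$ for which some $r\in\mathbb R^{\mathcal S}$ satisfies

$$(R+r)(A)\le H(Z_A)\qquad (A\subset\mathcal S_0),\tag{1}$$

$$(R+r)(A)\le H(Z_A|Z_{\mathcal S_0})\qquad (i\in\mathcal I,\ A\subset\mathcal S_i),\tag{2}$$

$$r(T)\ge H(Z_T|Y_j,Z_{\mathcal D_j\setminus T})\qquad (j\in\mathcal J,\ T\subset\mathcal D_j).\tag{3}$$

Let $\mathcal R(W)$ be the convex closure of $\bigcup_\mu\mathcal P(\mu)\cap\mathbb R_+^{\mathcal S}$, where $\mu$ ranges over admissible distributions. For two encoders and two decoders, this is the nine-message region $\overline{\mathcal R}_{\mathrm{CRNG}}$ of [1]. For one encoder, the substitution $\widetilde R_s\equiv H(Z_s)-r_s$ turns (1) into the mutual covering condition. The region is then a Marton-type region [12] with one auxiliary variable for each set of receivers. Related regions appear in [2] and [9].

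The coding theorem [1, Theorems 5 and 7], which is proved for arbitrary index sets, gives

$$\mathcal R(W)\subset\mathcal C(W).\tag{4}$$

Remark 3 explains the passage to the boundary.

Unlike [1], we retain vectors with negative entries. Let $\mathcal P(W)$ be the closure of $\bigcup_\mu\mathcal P(\mu)$. Let $W_\emptyset$ be the channel whose alphabets have one letter each, and define

$$\mathcal K\equiv\mathcal P(W_\emptyset).$$

Thus $\mathcal K$ is described by (1)–(3) with $Y_j$ deleted. In this case we write $Q_s$ in place of $Z_s$.

## IV. Grokop-Tse Region

For a rate vector $G$, Grokop and Tse [5] considered the intersection of all capacity regions that contain $G$. Tian [6] called it the latent capacity region. It contains every rate vector obtainable by placing an outer code on top of an arbitrary code of rates $G$.

For example, let $s=(i,J)$ and $t=(i',J')$ be distinct types with $J\subset J'$ and $i\in\{0,i'\}$. Rate splitting sends part of $M_s$ inside $M_t$, which moves the rate vector in the direction $e_s-e_t$. With one encoder and three decoders, sending $a$, $b$, and $a\oplus b$ to the three pairs of decoders moves it in the direction $2e_{123}-e_{12}-e_{13}-e_{23}$.

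For broadcast channels, this region was determined for at most three receivers in [5], and under symmetry in [6], [7]. The converses use the *combination network*, which has a noiseless link from the encoder to each set of decoders. General single-letter inner regions are known to attain its capacity region in these cases [9], and for certain special message sets [10].

## V. Closure under Outer Coding

The following two theorems are proved in Section VII.

**Theorem 1.** *Let $\mathcal G\subset\mathbb R_+^{\mathcal S}$ be finite and nonempty, and let $R\in\mathbb R_+^{\mathcal S}$. The following are equivalent.*

*(a) $R\in\mathcal C(W)$ for every channel $W$ with $\mathcal G\subset\mathcal C(W)$.*

*(b) $R\in\mathcal R(W)$ for every channel $W$ with $\mathcal G\subset\mathcal R(W)$.*

*(c) $R\in\operatorname{conv}\mathcal G+\mathcal K$.*

The implication (a)⇒(b) says that no outer code, linear or not and of any block length, enlarges $\mathcal R(W)$. The equivalence of (a) and (c) says that the latent capacity region of $G$ is $(G+\mathcal K)\cap\mathbb R_+^{\mathcal S}$.

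A *link channel* has, for each type $s$, a point-to-point channel with input $O_s$, output $L_s$, and capacity $C_s$. The links operate independently, and $Y_j\equiv L_{\mathcal D_j}$. If $|\mathcal I|=1$, the encoder drives all links. If $|\mathcal I|\ge2$, Encoder $i$ drives the links in $\mathcal S_i$, and the links in $\mathcal S_0$ are trivial.

**Theorem 2.** *Every link channel satisfies*

$$\mathcal C(W)=\mathcal R(W)=(C+\mathcal K)\cap\mathbb R_+^{\mathcal S}.$$

*Remark 1.* Network coding capacity has an implicit description through entropy vectors [14], and noisy links can be replaced by noiseless ones [15]. There are also exact capacity formulas, built for that purpose, with unbounded auxiliary alphabets [26], [27]. The content of Theorem 2 is that the existing random binning region (1)–(3) is already exact for link channels. No cardinality bound is claimed for $\mathcal K$.

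*Remark 2.* For rate splitting, let $Q_s=Q_t$ be a fair bit, let the other variables be constant, and put $r\equiv e_t$. This gives $e_s-e_t\in\mathcal K$, and it is the device of [1, Section VIII]. Lemma 3 below places an entire outer code in the distribution of $Q_{\mathcal S}$.

## VI. The Role of Large Auxiliary Alphabets

Simulating long outer codes in this way uses large alphabets. The next theorem, proved in Section VIII, shows that the large part can always be separated from the channel.

**Theorem 3.** *There is a constant $c$, computable from $\mathcal I$, $\mathcal J$, and the alphabet sizes of $W$, with the following property. For every $R\in\mathcal R(W)$ and $\varepsilon\in(0,1)$, we have $R-\varepsilon\mathbf 1\in\mathcal P(\mu)$ for an admissible $\mu$ such that $Z_s=(V_s,Q_s)$,*

- *each $V_s$ takes at most $(2/\varepsilon)^{c/\varepsilon}$ values, and*
- *$Q_{\mathcal S}$ is independent of $(V_{\mathcal S},X_{\mathcal I})$.*

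*If $|\mathcal I|=1$, we can also require $H(Q_{\mathcal S})\le c$.*

Marton's two-receiver region is computable because it has cardinality bounds [13]. Theorems 2 and 3 identify what evaluation requires for arbitrarily many receivers.

Let $[\ell]\equiv\{1,\dots,\ell\}$, and let $\overline\Gamma^*_\ell$ be the closure of the set of entropy vectors $\{H(Q_A)\}_{A\subset[\ell]}$. A family of compact sets is *approximable* if an algorithm, given an index and a rational $\varepsilon>0$, outputs a finite rational set within Hausdorff distance $\varepsilon$ of the indexed set.

**Theorem 4.** *The following are equivalent.*

*(a) The regions $\mathcal R(W)$ are approximable, where $W$ ranges over channels with one encoder, any number of decoders, and rational transition probabilities.*

*(b) The sets $\{h\in\overline\Gamma^*_\ell:h([\ell])\le1\}$, $\ell\ge1$, are approximable.*

The proof is in Section IX. We do not decide whether these statements hold. Statement (b) would imply that the almost entropic matroids form a co-recursively enumerable set, as conjectured by Kupavskii and Terekhov [23, Section 10].

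## VII. Proof of Theorems 1 and 2

### A. Basic Properties of the Region

The sets $\mathcal P(\mu)$, $\mathcal P(W)$, and $\mathcal K$ are closed under decreasing coordinates.

**Lemma 1.**

*(i) Suppose that $(Z_{\mathcal S},X_{\mathcal I})$ is admissible given each value of a variable $\Theta$, and that $Y_{\mathcal J}$ is generated from $X_{\mathcal I}$ by $W$. If (1)–(3) hold with all entropies conditioned on $\Theta$, then $R\in\mathcal P(W)$.*

*(ii) The union $\bigcup_\mu\mathcal P(\mu)$ is convex, $\mathcal P(W)+\mathcal K=\mathcal P(W)$, and $\mathcal K$ is a closed convex cone.*

*Proof.* For (i), replace each $Z_s$ by $(Z_s,\Theta)$ and add $H(\Theta)$ to $r_\top$. The new distribution is admissible, and (1) and (2) hold. In (3), $\Theta$ is part of the conditioning unless $T=\mathcal D_j$. In that case $\top\in T$, and

$$H(Z_T,\Theta|Y_j)\le H(\Theta)+H(Z_T|Y_j,\Theta).$$

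For (ii), letting $\Theta$ select one of two distributions proves convexity. If $Q_{\mathcal S}$ is admissible and independent of $(Z_{\mathcal S},X_{\mathcal I})$, then the pairs $(Z_s,Q_s)$ are admissible, and the right-hand sides of (1)–(3) add. Since $0\in\mathcal K$, we get $\mathcal P(W)+\mathcal K=\mathcal P(W)$. In particular, $\mathcal K$ is convex, contains $0$, and is closed under addition. ∎

The next lemma removes small negative rates. Its choice of decoding sets follows the analysis of nonunique decoding in [18].

**Lemma 2.** *If $R\in\mathcal P(W)$ and $\sum_s[-R_s]^+\le\delta$, then $[R-\delta\mathbf 1]^+\in\mathcal R(W)$. In particular, $\mathcal R(W)=\mathcal P(W)\cap\mathbb R_+^{\mathcal S}$.*

*Proof.* By continuity, assume that $(R,r)$ satisfies (1)–(3) for some $\mu$. Put $R'\equiv[R-\delta\mathbf 1]^+$ and $r'\equiv R+r-R'$. Then (1) and (2) hold for $(R',r')$. Define

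$$\varphi_j(T)\equiv r'(T)-H(Z_T|Y_j,Z_{\mathcal D_j\setminus T}).$$

We have $r'_s-r_s=\delta$ when $R'_s>0$, and $r'_s-r_s\ge-[-R_s]^+$ for every $s$. Hence $\varphi_j(T)\ge0$ whenever $T$ contains an index with $R'_s>0$. Since $\varphi_j(\emptyset)=0$, some minimizer $T_j$ of $\varphi_j$ contains only indices with $R'_s=0$.

Put $\mathcal D'_j\equiv\mathcal D_j\setminus T_j$. For $T\subset\mathcal D'_j$, the chain rule gives

$$0\le\varphi_j(T\cup T_j)-\varphi_j(T_j)=r'(T)-H(Z_T|Y_j,Z_{\mathcal D'_j\setminus T}).$$

Thus (3) holds for the sets $\mathcal D'_j$.

Assign to $s=(i,J)$ the new label $(i,\{j:s\in\mathcal D'_j\})$. Only indices of zero rate change their labels. Merge variables with equal labels and add their entries of $R'$ and $r'$. This selects a subfamily of the inequalities. Give constant variables and zero entries to types that no longer occur.

It remains to remove the labels $(i,\emptyset)$. For $i\ne0$, delete the variable. For $i=0$, call the variable $Z_*$. By Fact 1 in the Appendix, write $Z_*=\lambda(Z_{\mathcal S_0},U)$ with $U$ independent of $Z_{\mathcal S_0}$. Generate the other variables from $(Z_{\mathcal S_0},Z_*)$ as before. Adjoin $U$ to $Z_\top$, add $H(U)$ to $r'_\top$, and delete $Z_*$.

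The resulting distribution is admissible. Both sides of (1) increase by $H(U)$ when $\top\in A$, and (2) is unchanged. The right-hand side of (3) increases by at most $H(U)$ when $\top\in T$, and does not increase otherwise. Hence $R'\in\mathcal R(W)$. The last assertion follows from the case $\delta=0$ and Lemma 1(ii). ∎

*Remark 3.* Theorem 7 of [1] states that nonnegative rates are achievable when (1)–(3) are strict for nonempty sets, with arbitrary decoding sets. The argument above deduces (4) from this, even when some rates are zero.

Given $R\ge0$ satisfying (1)–(3), adjoin an independent fair bit to each $Z_s$ and add $1$ to each $r_s$. For small $\epsilon>0$, put $R'\equiv[R-(N+1)\epsilon\mathbf 1]^+$ and $r'\equiv R+r-R'-\epsilon\mathbf 1$. Then $\varphi_j(T)>0$ whenever $R'(T)>0$. Choosing a largest minimizer $T_j$ makes all inequalities for the sets $\mathcal D'_j$ strict.

### B. Outer Codes as Auxiliary Variables

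**Lemma 3.** *Let $M_s$, $s\in\mathcal S$, be independent. Suppose that the groups $M_{\mathcal S_i}$, $i\in\mathcal I$, are conditionally independent given $(\Theta,M_{\mathcal S_0})$. For $i\in\mathcal I_0$ and $s\in\mathcal S_i$, let $L_s$ be a function of $(\Theta,M_{\mathcal S_0\cup\mathcal S_i})$. If*

$$I(M_{\mathcal S};\Theta)\le\gamma\quad\text{and}\quad H(M_{\mathcal D_j}|L_{\mathcal D_j},\Theta)\le\gamma\quad\text{for all }j,$$

*then $\{H(M_s)-H(L_s|\Theta)-2\gamma\}_{s\in\mathcal S}\in\mathcal K$.*

*Proof.* Let $R$ be this vector, and put $Q_s\equiv(M_s,L_s)$ and $r_s\equiv H(L_s|\Theta)+\gamma$. The variables $Q_{\mathcal S}$ are admissible given $\Theta$. For $i\in\mathcal I$ and nonempty $A\subset\mathcal S_i$,

$$H(Q_A|Q_{\mathcal S_0},\Theta)\ge H(M_A|M_{\mathcal S_0},\Theta)\ge H(M_A)-\gamma\ge(R+r)(A).$$

The same calculation without the conditioning on $\mathcal S_0$ gives (1). For nonempty $T\subset\mathcal D_j$,

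$$H(Q_T|Q_{\mathcal D_j\setminus T},\Theta)\le H(L_T|\Theta)+H(M_T|L_{\mathcal D_j},\Theta)\le r(T).$$

Now apply Lemma 1(i). ∎

### C. Proof of Theorem 1

Assume (c), and write $R=G+\kappa$ with $G\in\operatorname{conv}\mathcal G$ and $\kappa\in\mathcal K$. If $\mathcal G\subset\mathcal R(W)$, then $G\in\mathcal R(W)$, and Lemmas 1 and 2 give $R\in\mathcal R(W)$. This proves (b).

If $\mathcal G\subset\mathcal C(W)$, then $G$ is achievable. Regard a code of length $n$ as an admissible distribution for the channel $W^n$, with $Z_s\equiv M_s$. By Fano's inequality, (3) holds with $r_s=o(n)$. Thus $n(G-\epsilon\mathbf 1)\in\mathcal P(W^n)$ for any $\epsilon>0$ and all large $n$. Adding $n\kappa$ and applying Lemma 2 gives

$$n[R-(N+1)\epsilon\mathbf 1]^+\in\mathcal R(W^n).$$

Applying (4) to $W^n$ and letting $\epsilon\to0$ proves (a).

Conversely, assume (a) or (b). As in [5], we test the assumption on a network of links. Additional care is needed for links shared by several encoders.

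*The test channel.* Write $\mathcal G=\{G^1,\dots,G^g\}$, let $\overline G$ be the largest coordinate of these vectors, and fix a positive integer $k\ge\overline G$. Define $W_k$ as follows.

- Encoder $i$ submits a $k$-bit symbol for each $s\in\mathcal S_0\cup\mathcal S_i$. One designated encoder also submits a mode $\tau\in[g]$.
- If all symbols submitted for $s$ agree, $O_s$ is their common value. Otherwise $O_s\equiv\perp$.
- The channel draws $E$ uniformly from $[0,k]$. Link $s$ is *on* if $E<G^\tau_s$.
- For each $s\in\mathcal D_j$, Decoder $j$ receives $O_s$ if the link is on, and an erasure otherwise.

Only the position of $E$ among the numbers $G_s^\tau$ matters, so we regard $E$ as finite-valued.

Fix a mode $\tau$ and submit independent uniform symbols $Z_s$. With $r_s\equiv k-G^\tau_s$, we obtain $G^\tau\in\mathcal R(W_k)$. By (4), either (a) or (b) therefore implies $R\in\mathcal C(W_k)$. Take deterministic codes of lengths $n\to\infty$ that achieve $R$.

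*Truncation of the shared links.* For $i\in\mathcal I$, $s\in\mathcal S_0$, and time $t$, order the possible submissions of Encoder $i$ by decreasing conditional probability given $M_{\mathcal S_0}$. Let $\rho_{i,s,t}$ be the rank of its actual submission if that rank is at most $k$, and $0$ otherwise.

Put $\widetilde O_{s,t}\equiv\perp$ if $s\in\mathcal S_0$ and some $\rho_{i,s,t}$ is $0$. In all other cases put $\widetilde O_{s,t}\equiv O_{s,t}$. For $s\in\mathcal S_0$, the ranks and $M_{\mathcal S_0}$ determine $\widetilde O_{s,t}$.

With one encoder, the rank is always $1$. With several encoders, the submissions are independent given $M_{\mathcal S_0}$, and a symbol of rank above $k$ has conditional probability at most $1/k$. So Encoder $i$ submits such a symbol and matches a fixed other encoder with probability at most $1/k$. Hence $\Pr(\widetilde O_{s,t}\ne O_{s,t})\le|\mathcal I|/k$, and Fano's inequality gives

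$$H(O_{s,t}|\widetilde O_{s,t})\le1+|\mathcal I|.\tag{5}$$

*Application of Lemma 3.* Call time $t$ *active* if $E_t<\overline G$. This event has probability $\overline G/k$ and is independent of the messages. Let $\Theta$ consist of $E^n$ together with the modes and truncated ranks at active times. Then $\Theta$ determines which links are on. Let $L_s$ list $\widetilde O_{s,t}$ at the times when link $s$ is on.

Given $(E^n,M_{\mathcal S_0})$, each further entry of $\Theta$ depends on at most one group $M_{\mathcal S_i}$. The independence and functional assumptions of Lemma 3 therefore hold. Moreover,

$$I(M_{\mathcal S};\Theta)\le H(\Theta|E^n)\le\frac{n\overline G}{k}\bigl[\log g+N|\mathcal I|\log(k+1)\bigr].$$

Links are on only at active times. Hence (5) gives

$$H(Y_j^n|L_{\mathcal D_j},\Theta)\le\frac{n\overline G}{k}N(1+|\mathcal I|).$$

Since $H(M_{\mathcal D_j}|Y^n_j)=o(n)$, Lemma 3 applies with $\gamma=n\,O(k^{-1}\log(k+1))+o(n)$.

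Put $G\equiv n^{-1}\sum_t\mathbb E\,G^{\tau_t}\in\operatorname{conv}\mathcal G$. The expected number of times at which link $s$ is on is $nG_s/k$, so

$$H(L_s|\Theta)\le n(1+1/k)G_s.$$

Divide the vector in Lemma 3 by $n$, and choose first $k$ and then $n$ large. We obtain $R-\epsilon\mathbf 1\in\operatorname{conv}\mathcal G+\mathcal K$ for every $\epsilon>0$. This set is the sum of a compact set and a closed set, so it is closed, and (c) follows. ∎

### D. Proof of Theorem 2

Let the variables $Z_s\equiv O_s$ be independent capacity-achieving inputs, and put $r_s\equiv H(O_s|L_s)$. Then $C\in\mathcal P(W)$. Lemmas 1 and 2 and (4) give

$$(C+\mathcal K)\cap\mathbb R_+^{\mathcal S}\subset\mathcal R(W)\subset\mathcal C(W).$$

For the reverse inclusion, take deterministic codes that achieve $R$, and let $\gamma\equiv\max_jH(M_{\mathcal D_j}|Y_j^n)=o(n)$. Define

$$Q_s\equiv(M_s,L_s^n),\qquad r_s\equiv H(L_s^n)+\gamma,\qquad \kappa_s\equiv H(M_s)-I(O_s^n;L_s^n)-\gamma.$$

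The variables $Q_{\mathcal S}$ are admissible, and (3) holds as in Lemma 3. Since the links are independent,

$$(\kappa+r)(A)=H(M_A)+H(L_A^n|M_{\mathcal S}).$$

This is at most $H(Q_A)$. When $|\mathcal I|\ge2$ and $A\subset\mathcal S_i$ with $i\ne0$, it is also at most $H(Q_A|M_{\mathcal S_0})=H(Q_A|Q_{\mathcal S_0})$. Hence $\kappa\in\mathcal K$. Since $\kappa_s\ge n(R_s-C_s)-o(n)$, we conclude that $R-C\in\mathcal K$. ∎

## VIII. Proof of Theorem 3

In this section, implied constants are computable from $\mathcal I$, $\mathcal J$, and the alphabet sizes of $W$. By Lemma 1(ii), it suffices to treat nonnegative $R\in\mathcal P(\mu)$ with a rate loss of at most $\varepsilon/2$. Let $\delta\in(0,1/4]$ be a parameter, and put $\xi\equiv\delta\log(1/\delta)$.

We use an order on types similar to that in [9]. Write $(i',J')\ge(i,J)$ if $i'\in\{0,i\}$ and $J'\supset J$. An *up-set* is a subset of $\mathcal S$ closed under going upward, and ${\uparrow}A$ is the smallest up-set containing $A$. We write $Z_{>s}$ for the variables with indices strictly above $s$. A set function is *additive* if it has the form $A\mapsto\eta(A)$ for a vector $\eta$.

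The proof has four steps. Nonnegative rates keep $\mu$ within bounded divergence of a superposition distribution. The rare event on which the likelihood ratio is large supplies $Q_{\mathcal S}$. The remaining part is sampled to obtain $V_{\mathcal S}$. Finally, the two parts are combined.

### A. A Bound on the Divergence

Increase the coordinates of $r$ as far as (1) and (2) allow. By submodularity, the tight sets within each $\mathcal S_i$ are closed under union. Hence equality holds for $A=\mathcal S_i$, $i\in\mathcal I_0$. Define

$$d(A)\equiv H(Z_A)-(R+r)(A).$$

This function is submodular. It is nonnegative because

$$H(Z_A)\ge H(Z_{A\cap\mathcal S_0})+\sum_{i\in\mathcal I}H(Z_{A\cap\mathcal S_i}|Z_{\mathcal S_0}).$$

Consequently, $d(A\cup A')$ and $d(A\cap A')$ are both at most $d(A)+d(A')$.

We have $d(\mathcal S_0\cup\mathcal S_i)=0$ for $i\in\mathcal I_0$. From (3),

$$d(\mathcal D_j)+R(\mathcal D_j)\le I(Z_{\mathcal D_j};Y_j)\le\log|\mathcal Y_j|.$$

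Since $R\ge0$, both $R$ and $d(\mathcal D_j)$ are $O(1)$. Every up-set is a union of sets

$${\uparrow}(i,J)=(\mathcal S_0\cup\mathcal S_i)\cap\bigcap_{j\in J}\mathcal D_j,$$

so $d=O(1)$ on all up-sets. Comparing ${\uparrow}s$ with ${\uparrow}s\setminus\{s\}$ gives

$$R_s+r_s=H(Z_s|Z_{>s})+O(1).\tag{6}$$

Let $\nu(z)\equiv\prod_s\mu(z_s|z_{>s})$, with arbitrary conditional distributions on conditions of probability zero. Then

$$D(\mu_Z\|\nu)=\sum_sH(Z_s|Z_{>s})-H(Z_{\mathcal S})=O(1).\tag{7}$$

### B. Construction of $Q_{\mathcal S}$

By Fact 1, $\nu$ can be generated recursively by $Z_s=\lambda_s(Z_{>s},U_s)$, where $U_{\mathcal S}$ has a product distribution $\pi=\prod_s\pi_s$. For an up-set $A$, the value $z_A$ is a function of $u_A$.

From now on, give $(U_{\mathcal S},X_{\mathcal I})$ the distribution

$$p(u,x)\equiv\pi(u)\frac{\mu(z,x)}{\nu(z)},\qquad z=z(u).$$

It has the product form required for admissibility. Under $p$, the pair $(Z_{\mathcal S},X_{\mathcal I})$ has distribution $\mu$, and $D(p_U\|\pi)=D(\mu_Z\|\nu)$.

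Under $\pi$, the conditional probability of $z$ given $u_A$ is $\nu(z)/\nu(z_A)$, provided that $A$ is an up-set and $z_A=z_A(u_A)$. In that case

$$p(u_A,z,x)=\pi(u_A)\frac{\mu(z,x)}{\nu(z_A)}.$$

Hence, on up-sets,

$$H(Y_j|U_A)=H(Y_j|Z_A),\qquad H(U_A)-H(Z_A)=\sum_{s\in A}\mathbb E\log\frac{\mu(Z_s|Z_{>s})}{\pi_s(U_s)}.\tag{8}$$

Factor $\mu(z)/\nu(z)=\prod_{i\in\mathcal I_0}w_i$, where

$$w_0\equiv\frac{\mu(z_{\mathcal S_0})}{\nu(z_{\mathcal S_0})},\qquad w_i\equiv\frac{\mu(z_{\mathcal S_i}|z_{\mathcal S_0})}{\nu(z_{\mathcal S_i}|z_{\mathcal S_0})}\quad(i\ne0).$$

We have $\mathbb E[-\log w_i]^+\le\mathbb E[1/w_i]\le1$. Thus (7) gives $\sum_i\mathbb E[\log w_i]^+=O(1)$. By Markov's inequality, there is a threshold $B_0=2^{O(1/\delta)}$ such that the vector $F$ of indicators of the events $\{w_i>B_0\}$ satisfies $\Pr(F\ne0)\le\delta$. In particular, $H(F)=O(\xi)$.

Let $p^f$ be $p$ conditioned on $F=f$. It is admissible, since each indicator depends on only one group $u_{\mathcal S_0\cup\mathcal S_i}$. Put $\Delta^f(A)\equiv D(p^f_{U_A}\|\pi_A)$. Then $H(U_A|F=f)+\Delta^f(A)$ is additive in $A$. For every $A\subset\mathcal S$,

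$$\sum_f\Pr(F=f)\Delta^f(A)\le D(p_U\|\pi)+H(F)=O(1).\tag{9}$$

Define

$$g(A)\equiv\sum_{f\ne0}\Pr(F=f)H(U_A|F=f).$$

Conditioning on $F$ changes an entropy by $O(\xi)$, and (9) gives $\Pr(F\ne0)\Delta^0(A)=O(\delta)$. Together with (8), this shows that for some additive $\eta'$ and all up-sets $A$,

$$H(Z_A)=g(A)-\Delta^0(A)+\eta'(A)+O(\xi),\tag{10}$$

$$H(Y_j|Z_A)=H(Y_j|U_A,F=0)+O(\xi).\tag{11}$$

Let $Q_s\equiv(F,U_s)$ when $F\ne0$, and let $Q_s$ be a fixed symbol when $F=0$. Then $Q_{\mathcal S}$ is admissible and $H(Q_A)=g(A)+O(\xi)$.

When $|\mathcal I|=1$, every distribution is admissible, and we make a different choice. By Fact 2, $g\in\overline\Gamma^*_N$. By (9), $g$ differs from an additive function by $O(1)$. Its tight part, defined in Fact 3, is therefore $O(1)$ and belongs to $\overline\Gamma^*_N$. Choose $Q_{\mathcal S}$ with entropy vector within $\delta$ of this tight part. Then $H(Q_{\mathcal S})=O(1)$.

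In both cases, $H(Q_A)-g(A)$ is additive up to $O(\xi)$.

### C. Construction of $V_{\mathcal S}$

We sample the alphabets, as in the theory of graph limits [19]. Write $p^0(u,x)=\pi(u)\psi(u,x)$, so that

$$\sum_x\psi(u,x)\le B\equiv2B_0^{|\mathcal I_0|}.$$

Draw $u_s(v)\sim\pi_s$ independently for $s\in\mathcal S$ and $v\in[m]$. For $v\in[m]^{\mathcal S}$, define

$$\theta(v,x)\equiv\psi(\{u_s(v_s)\}_{s},x),\qquad\sigma\equiv m^{-N}\sum_{v,x}\theta(v,x).$$

When $\sigma>0$, let $(V_{\mathcal S},\widehat X_{\mathcal I})$ have distribution $m^{-N}\theta/\sigma$, with channel outputs $\widehat Y_j$. This distribution inherits the product form of $\psi$ and is admissible.

Let $\psi_A(u_A,\cdot)$ be the average of $\psi$ over the coordinates outside $A$ under $\pi$. Let $\theta_A(v_A,\cdot)$ be the corresponding uniform average of $\theta$. For a nonnegative vector $t=\{t_x\}$, put $|t|\equiv\sum_xt_x$ and $(tW_j)_y\equiv\sum_xt_xW_{Y_j|X_{\mathcal I}}(y|x)$. Define

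$$\Phi_0(t)\equiv|t|\log|t|,\qquad\Phi_j(t)\equiv\Phi_0(t)-\sum_y(tW_j)_y\log(tW_j)_y.$$

The $\pi$-averages of $\Phi_0(\psi_A)$ and $\Phi_j(\psi_A)$ are $\Delta^0(A)$ and $H(Y_j|U_A,F=0)$. The uniform averages of $\Phi_0(\theta_A/\sigma)$ and $\Phi_j(\theta_A/\sigma)$ are $|A|\log m-H(V_A)$ and $H(\widehat Y_j|V_A)$.

On $|t|\le2B$, each of these functions $\Phi$ is $O(B^2)$ and satisfies

$$|\Phi(t)-\Phi(t')|=O(B\|t-t'\|^{1/2}).\tag{12}$$

To see (12), apply the Cauchy-Schwarz inequality to the integral of the derivative of $y\log y$.

Consider a function of $\{u_s(v_s)\}_{s\in A'}$ bounded in absolute value by $K$. Its average over $v\in[m]^{A'}$ has variance at most $NK^2/m$, because terms whose indices differ in every coordinate are independent. We apply this bound to $\sigma$, to $\theta_A$ given the samples for $A$, and to $\Phi(\psi_A)$.

By Markov's inequality, some sample satisfies all of the following, for every $A$ and $\Phi$.

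- $|\sigma-1|=O(Bm^{-1/2})$.
- The average over $v_A$ of $\|\theta_A(v_A,\cdot)-\psi_A(u_A(v_A),\cdot)\|$ is $O(Bm^{-1/2})$.
- The average over $v_A$ of $\Phi(\psi_A(u_A(v_A),\cdot))$ differs from its $\pi$-average by $O(B^2m^{-1/2})$.

For $m$ at least a large constant times $B^2$, we have $\sigma\ge1/2$ and $\|\theta_A/\sigma-\theta_A\|=O(B^2m^{-1/2})$. By (12) and Jensen's inequality, the two averages of each $\Phi$ differ by $O(B^2m^{-1/4})$. We can therefore choose $m=2^{O(1/\delta)}$ such that

$$H(V_A)=|A|\log m-\Delta^0(A)+O(\delta),\qquad H(\widehat Y_j|V_A)=H(Y_j|U_A,F=0)+O(\delta).\tag{13}$$

### D. Verification of the Inequalities

Take $Q_{\mathcal S}$ independent of $(V_{\mathcal S},\widehat X_{\mathcal I})$, and put $\widehat Z_s\equiv(V_s,Q_s)$. By (10), (11), and (13), there is a vector $\eta$ such that, on up-sets,

$$H(\widehat Z_A)=H(Z_A)+\eta(A)+O(\xi),\qquad H(\widehat Y_j|\widehat Z_A)=H(Y_j|Z_A)+O(\xi).\tag{14}$$

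Call an instance of (1), (2), or (3) *basic* if, respectively, $A$, $\mathcal S_0\cup A$, or $\mathcal D_j\setminus T$ is an up-set. The right-hand sides of basic inequalities are determined by the quantities in (14). For (3), this follows by putting $A\equiv\mathcal D_j\setminus T$ and writing

$$H(Z_T|Y_j,Z_A)=H(Z_{\mathcal D_j})-H(Z_A)+H(Y_j|Z_{\mathcal D_j})-H(Y_j|Z_A).$$

Hence, for a suitable constant $c'$, the basic inequalities hold for $\widehat Z_{\mathcal S}$ with

$$\widehat R\equiv R-2c'\xi\mathbf 1,\qquad\widehat r\equiv r+\eta+c'\xi\mathbf 1.$$

By (6), (14), and $R=O(1)$, we have $\widehat r_s=H(\widehat Z_s|\widehat Z_{>s})+O(1)$. Adjoin $O(1)$ independent fair bits to each $Q_s$, and increase $\widehat r_s$ by their number. We may then assume $\widehat r\ge0$ and $\widehat R+\widehat r\ge0$.

Finally, replace $\widehat Z_s$ by $\widehat Z_{{\uparrow}s}=(V_{{\uparrow}s},Q_{{\uparrow}s})$. This preserves admissibility. Since $\widehat R+\widehat r\ge0$, inequality (1) or (2) for $A\subset\mathcal S_i$ follows from the basic one for $({\uparrow}A)\cap\mathcal S_i$. Since $\widehat r\ge0$, inequality (3) for $T$ follows from the basic one for

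$$\mathcal D_j\setminus{\uparrow}(\mathcal D_j\setminus T)\subset T.$$

Choose $\delta$ to be a sufficiently small constant times $\varepsilon/\log(2/\varepsilon)$. Then $2c'\xi\le\varepsilon/2$, and each $V_{{\uparrow}s}$ takes at most $m^N=(2/\varepsilon)^{O(1/\varepsilon)}$ values. ∎

## IX. Proof of Theorem 4

### A. Proof That (b) Implies (a)

For the distributions in Theorem 3, the vector of right-hand sides of (1)–(3) is a sum of two vectors. The first is a computable function of the distribution of $(V_{\mathcal S},X_{\mathcal I})$. It has a computable modulus of continuity on a simplex of known dimension. The second is a linear function of the entropy vector of $Q_{\mathcal S}$, where $H(Q_{\mathcal S})\le c$.

Assuming (b), we can therefore compute a finite list of rational vectors within Hausdorff distance $\varepsilon$ of the set of all these right-hand sides. A change of at most $\varepsilon$ in the right-hand sides can be compensated by increasing $r$ by $\varepsilon\mathbf 1$ and decreasing $R$ by $2\varepsilon\mathbf 1$.

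Consider the grid points $R\in(\varepsilon\mathbb Z_{\ge0})^{\mathcal S}$ with coordinates at most $\max_j|\mathcal Y_j|$. Output $R$ if $R-3\varepsilon\mathbf 1$ is feasible for some listed right-hand side. Each test is a rational linear program.

By Theorem 3, every grid point of $\mathcal R(W)$ is output. By rounding down, every point of $\mathcal R(W)$ is within $\varepsilon$ of such a grid point. Conversely, an output point satisfies $R-5\varepsilon\mathbf 1\in\mathcal P(W)$. By Lemma 2, it is within $5(N+1)\varepsilon$ of $\mathcal R(W)$. This proves (a).

### B. Proof That (a) Implies (b)

We adapt to combination networks the embedding of entropy vectors by Chan and Grant [16] and the index coding reduction of [17]. Implied constants now depend computably on $\ell$.

Use decoders $o_a$ for $a\in[\ell]$, and $j_A,j'_A$ for nonempty $A\subset[\ell]$. For a polymatroid $h$ on $[\ell]$, consider the following messages and links. Their types are all distinct.

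| Object | Rate | Decoders |
|---|---|---|
| Message $M_a$ | $h(a)$ | $o_a$, all $j_A$ with $a\in A$, all $j'_A$ |
| Link $L_0$ | $\sum_ah(a)-h([\ell])$ | all $j_A$, all $j'_A$ |
| Link $L_a$ | $h(a)$ | $o_a$, all $j'_A$ with $a\in A$ |
| Link $P_A$ | $h(A)$ | $j_A$ |
| Link $P'_A$ | $h([\ell])-h(A)$ | $j'_A$ |

Let $\Lambda^+h$ and $\Lambda^-h$ be the vectors of message rates and link rates, with zeros at all other types. The map $\Lambda\equiv\Lambda^+-\Lambda^-$ is linear.

**Lemma 4.** *If $h\in\overline\Gamma^*_\ell$, then $\Lambda h\in\mathcal K$. If $h$ is a polymatroid, $\delta>0$, and $\Lambda h-\delta\mathbf 1\in\mathcal K$, then $\operatorname{dist}(h,\overline\Gamma^*_\ell)=O(\delta)$.*

*Proof.* For the first assertion, it suffices to treat the entropy vector of a rational distribution. As in [28], let $\mathcal T$ be the set of length-$n$ sequences with exactly this empirical distribution. Its projection $\mathcal T_A$ has $2^{nh(A)+o(n)}$ elements, and all fibers of the projection have equal size.

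Identify each $\mathcal T_a$ with a cyclic group, and let $\mathbb G\equiv\prod_a\mathcal T_a$. A random choice shows that $\lfloor(|\mathbb G|/|\mathcal T|)\ln|\mathbb G|\rfloor+1$ translates of $\mathcal T$ cover $\mathbb G$.

Let $M_{[\ell]}$ be uniform on $\mathbb G$. Write it, by a fixed rule, as one of these shifts plus an element $t\in\mathcal T$. Let $L_0$ name the shift, let $L_a\equiv M_a$ and $P_A\equiv t_A$, and let $P'_A$ name $t$ within its fiber over $t_A$. Every decoder recovers its messages without error. Apply Lemma 3 with constant $\Theta$ and $\gamma=0$, divide by $n$, and let $n\to\infty$.

For the second assertion, choose an integer $k\ge1/\delta$. Consider the combination network whose link $s$ carries $\lceil k((\Lambda^-h)_s+\delta)\rceil$ bits. By Theorem 2, $k\Lambda^+h$ is achievable. Take a code of large length $n$, and divide all entropies by $nk$. The links absent from the table have total entropy $O(\delta)$.

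Fano's inequality at $j_A$ gives

$$H(M_A|L_0)\le h(A)+O(\delta).$$

At $o_a$, it gives

$$H(L_a|M_a)=H(L_a)-H(M_a)+H(M_a|L_a)=O(\delta).$$

Using this at $j'_A$, we obtain

$$H(M_{[\ell]}|L_0,M_A)\le h([\ell])-h(A)+O(\delta).$$

On the other hand,

$$H(M_{[\ell]}|L_0)\ge H(M_{[\ell]})-H(L_0)\ge h([\ell])-O(\delta).$$

Subtracting the last two bounds shows $H(M_A|L_0)\ge h(A)-O(\delta)$. Thus $h$ is within $O(\delta)$ of the vector $\{H(M_A|L_0)\}_A$, which belongs to $\overline\Gamma^*_\ell$ by Fact 2. ∎

Let $W^{(\ell)}$ be the combination network with these decoders and one bit on every link. For a polymatroid $h$ with $h([\ell])\le1/\ell$, we have $\mathbf 1+\Lambda h\ge0$. Theorem 2 and Lemma 4 give a computable $c_\ell$ such that

$$c_\ell^{-1}\operatorname{dist}(h,\overline\Gamma^*_\ell)\le\operatorname{dist}\bigl(\mathbf 1+\Lambda h,\mathcal R(W^{(\ell)})\bigr)\le c_\ell\operatorname{dist}(h,\overline\Gamma^*_\ell).\tag{15}$$

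For the upper bound, scale a nearest point $h'\in\overline\Gamma^*_\ell$, if necessary, so that $h'([\ell])\le1/\ell$. This at most doubles its distance from $h$.

These polymatroids form a rational polytope. Take a sufficiently fine rational net of it, and use (a) to retain the points for which the middle term of (15) is small. After multiplication by $\ell$, the retained points give the approximation required in (b). ∎

By (15) and Yashfe's theorem that membership of integer vectors in $\overline\Gamma^*_\ell$ is undecidable [22], exact membership of rational vectors in $\mathcal R(W^{(\ell)})$ is undecidable when $\ell$ is part of the input.

## X. Concluding Remarks

We return to the interference channel, using the two-digit labels of [1]. Suppose that $R_{01}=R_{02}=R_{12}=R_{21}=0$, and increase $r$ as in Section VIII-A. Subtracting two instances of (1), and two instances of (2), gives

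$$r_{02}\ge H(Z_{02}|Z_{00},Z_{01}),\qquad r_{12}\ge H(Z_{12}|Z_{\mathcal S_0},Z_{10},Z_{11}).$$

If $r_t\ge H(Z_t|Z_{\mathcal D_j})$, the chain rule shows that (3) remains true when $t$ is added to $\mathcal D_j$. We may thus add $02$ and then $12$ to $\mathcal D_1$, and symmetrically $01$ and $21$ to $\mathcal D_2$. After merging variables as in Lemma 2, only the five types $00,10,11,20,22$ remain.

In the notation of [1], this proves $\mathcal R_{\mathrm{CRNG}}=\overline{\mathcal R}^{\,0}_{\mathrm{CRNG}}$. Together with Theorem 1, it answers the second and third closing questions of [1] in the negative. By [1, Corollary 4], the two-message section of $\mathcal R(W)$ is then the Han-Kobayashi region, which can be smaller than the capacity region [25]. Closure under all outer codes therefore does not imply optimality.

Three questions remain open here.

1. Do the equivalent statements of Theorem 4 hold?
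2. Can the alphabet size in Theorem 3 be made polynomial in $1/\varepsilon$?
3. Do Theorems 1 and 3 extend to the general access structures of [2]? Our conditioning arguments use the assumption that every shared message is known to all encoders.

## Appendix: Standard Facts

**Fact 1** (functional representation [24, p. 626]). For every conditional distribution $\mu(b|a)$ on finite alphabets, there are a finite-valued variable $U$ and a function $\lambda$ such that $\lambda(a,U)$ has distribution $\mu(\cdot|a)$ for every $a$.

**Fact 2** ([20]). The set $\overline\Gamma^*_\ell$ is a convex cone.

**Fact 3** ([21]). If $h\in\overline\Gamma^*_\ell$, then its *tight part*

$$A\mapsto h(A)-\sum_{a\in A}\bigl[h([\ell])-h([\ell]\setminus\{a\})\bigr]$$

also belongs to $\overline\Gamma^*_\ell$.
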